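\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Cc}{C_{\mathsf{conc}}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax-Optimal Temporal Difference Learning\\ for Heavy-Tailed Rewards}
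\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rewards only have moments of order $1+p$ for some $p\in(0,1]$, the robust
temporal difference (TD) method of Cayci and Eryilmaz reaches mean squared error
$\eps$ with $\cO(\eps^{-1-\frac1p})$ samples, or $\tilde\cO(\eps^{-\frac1p})$
samples for full-rank features. We show that, for $p<1$, the optimal orders are
$\eps^{-\frac32-\frac1{2p}}$ and $\eps^{-\frac12-\frac1{2p}}$. Both are cases of
one formula. A batched TD method with clipped rewards reaches error $\cO(\eps)$
with probability $1-\delta$ from
\[
\Big(D+\log\frac3\delta\Big)\Big(\frac{\sigma^2}{(1-\gamma)^2\eps}\Big)^{\frac{1+p}{2p}}
\]
samples of a single trajectory, plus terms of lower order. Here $\sigma^{1+p}$
bounds the reward moment, $\gamma$ is the discount factor, and $D$ counts the
eigenvalues of the feature second-moment matrix that are at least $\eps/\rho^2$,
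where $\rho$ bounds the norm of the solution. We prove a matching lower bound for
every spectrum. The leading term involves neither the mixing time nor the inverse
of the smallest eigenvalue, and the method does not need to know $p$ or $\sigma$.
For natural actor-critic with a fixed action set, the same analysis lowers the
sample complexity from $\tilde\cO(\eps^{-4-\frac2p})$ to
$\tilde\cO(\eps^{-3-\frac1p})$.
\end{abstract}

\section{Introduction}
This paper determines how much data is needed to evaluate a policy with linear
features when the rewards have infinite variance. Such rewards have to be clipped
or otherwise tamed, and the level of clipping decides how quickly one can learn.

Cayci and Eryilmaz \cite{CE} analyzed a TD method that discards large
semi-gradients. Under a moment of order $1+p$, they bounded its mean squared error
after $T$ samples by $\cO(T^{-\frac p{1+p}})$ in any dimension. For full-rank
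features and independent samples they obtained $\tilde\cO(T^{-p})$, with a constant
that grows as the smallest feature eigenvalue shrinks. Their high-probability
theorem gives the first of these rates under independent sampling, and they give no
lower bound. This leaves the following question.

\begin{center}
\emph{What is the best possible sample complexity of linear value prediction under
heavy-tailed rewards, and can TD learning attain it on a single trajectory?}
\end{center}

We identify the leading term of this complexity for every feature spectrum and
attain it with a variant of TD learning. A small example suggests the answer.

\begin{example}[How much to clip]
Take $\gamma=0$ and $k$ equally likely states with one-hot features. Averaging the
rewards of each state after clipping them at $b$ gives variance of order
$b^{1-p}k/T$ and squared bias of order $b^{-2p}$. The best radius is
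$b\asymp(T/k)^{\frac1{1+p}}$, with error $(k/T)^{\frac{2p}{1+p}}$. If the true
parameter lies in the unit ball, predicting zero has error at most $1/k$. The two
errors are equal when both are of order $T^{-\frac{2p}{1+3p}}$. For $p<1$ both
exponents exceed their counterparts in \cite{CE}, where the bias enters the bound as
$b^{-p}$ rather than $b^{-2p}$.
\end{example}

\subsection{Applications}
The applications put forward in \cite{CE} are algorithm selection and wireless
scheduling, where running times \cite{Gomes} and transmission delays \cite{JT} can
have infinite variance. The gain is largest when the tails are heaviest. For
$p=0.2$, the two sample complexities $\eps^{-6}$ and $\eps^{-5}$ of \cite{CE} become
$\eps^{-4}$ and $\eps^{-3}$.

\subsection{Main contributions}
The table compares sample complexities for $p<1$, with the other problem constants
fixed.
\begin{center}
\begin{tabular}{llll}
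\toprule
Setting & \cite{CE} & Upper bound here & Lower bound here\\
\midrule
Any dimension & $\eps^{-1-\frac1p}$ & $\eps^{-\frac32-\frac1{2p}}$
 & $\eps^{-\frac32-\frac1{2p}}$\\[2pt]
Dimension $d$ & $(\lambda_{\min}\eps)^{-\frac1p}$ (iid, full rank)
 & $d\,\eps^{-\frac12-\frac1{2p}}$ & $d\,\eps^{-\frac12-\frac1{2p}}$\\[2pt]
Actor-critic, fixed $|\A|$ & $\eps^{-4-\frac2p}$ & $\eps^{-3-\frac1p}$ & none\\
\bottomrule
\end{tabular}
\end{center}

\textbf{\textbullet~Optimal rates at linear cost.} A TD method with $\cO(d)$ memory
and $\cO(d)$ work per sample attains the first two rows in expectation, under iid or
Markovian sampling (Theorem~\ref{thm:exp}). It needs no rank condition. Without
realizability, it converges at the same rates to the TD fixed point.

\textbf{\textbullet~Tight high-probability bounds for every spectrum.} Our main
result, Theorem~\ref{thm:hp}, gives the formula in the abstract, in which dimension
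and confidence add. Theorem~\ref{thm:lower} is the matching lower bound.
Corollary~\ref{cor:adapt} also removes the target accuracy from the inputs.

\textbf{\textbullet~Faster natural actor-critic.} Our analysis bounds the variance
of the critic in each direction. This allows the actor to average out the noise of a
cheap critic (Theorem~\ref{thm:nac}).

\subsection{Related Work}
\textbf{Temporal difference learning.} The basic drift inequality is from
\cite{TVR}. Finite-time bounds appear in \cite{BRS,Patil,Samsonov,LO}, and
spectrum-dependent rates for kernel least-squares TD in \cite{DWW}. Closest to our
Lemma~\ref{lem:main} is the work of Kobeissi and Berthier \cite{KB}. Extending
\cite{BM}, they prove an eigenvalue-free $\cO(d/T)$ bound in expectation for averaged
and mini-batch TD with iid samples. All of these works assume at least a finite
reward variance. We use the same split into bias and variance. We also have to
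control a systematic perturbation of the rewards and the whole covariance matrix.
Regularized TD appears in \cite{Patil}, and batches separated by gaps in
\cite{Nagaraj,LLP}.

\textbf{Reinforcement learning with heavy tails.} Besides \cite{CE}, Liu et al.\
\cite{Liu} study estimation and inference for policy evaluation with a smoothed Huber
loss and dependent samples. Huang et al.\ \cite{Huang} study regret in episodic linear
MDPs. We know of no earlier result for linear value prediction with the dimension-free
exponent $\frac{2p}{1+3p}$, or with matching bounds for each spectrum under infinite
variance.

\textbf{Stochastic optimization with heavy tails.} The exponent $\frac{2p}{1+p}$ is
known for clipped methods under strong convexity or monotonicity \cite{Zhang,Sadiev},
with constants that depend on the curvature. So in the full-rank case the exponent
alone is to be expected. Our contribution there is the dependence on the other
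parameters. For general Markovian gradients, Sarkar et al.\ \cite{Sarkar} show that
the rate is $(t_{\rm mix}/T)^{\frac{2p}{1+p}}$. Our leading term has no factor
$t_{\rm mix}$, because the heavy-tailed part of the TD noise is a martingale
difference sequence.

\textbf{Robust estimation.} The truncation estimates and the rare-large-reward
distributions in our lower bound are standard \cite{BCL,DLLO}. The case $\gamma=0$
with iid samples is robust regression (see \cite{HS,SZF}), for which we claim no
novelty. Combining independent runs in an estimated norm is an idea from \cite{HS}.
We combine them with a sub-Gaussian mean estimator \cite{LM,Hopkins}.

\subsection{Notation}
We write $[z]_b=\max\{-b,\min\{z,b\}\}$, $\|y\|_M^2=y^\top My$ and
$\|g\|_\mu^2=\sum_x\mu(x)g(x)^2$. For a symmetric matrix $M$, the eigenvalues are
$\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ and $\|M\|$ is the operator norm. Total
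variation distance is half the $\ell_1$ distance. Throughout, $H=1/(1-\gamma)$.

\section{Optimal TD Learning for Value Prediction under Heavy Tails}\label{sec:td}

\subsection{Value Prediction Problem}
Consider a Markov reward process on a finite set $\X$ of any size, with transition
kernel $\cP$ and stationary distribution $\mu$. We observe triples $(X_t,R_t,X_t')$
for $t=1,\dots,T$. Given $X_t=x$ and all earlier triples, the law of $(R_t,X_t')$
depends only on $x$, with $X_t'\sim\cP(x,\cdot)$ and $\E[R_t|X_t=x]=r(x)$. For
$\gamma\in[0,1)$, the value function is $\cV=(I-\gamma\cP)^{-1}r$.

\textbf{Objective.} Given features $\Phi(x)\in\R^d$ with $\|\Phi(x)\|_2\le1$, let
$f_\Theta(x)=\langle\Theta,\Phi(x)\rangle$. We want to make $\|f_\Theta-\cV\|_\mu^2$
small. Let $\Lambda=\sum_x\mu(x)\Phi(x)\Phi(x)^\top$, which may be singular. For
$\kappa>0$ define
\[
D(\kappa)=\#\{i:\lambda_i(\Lambda)\ge\kappa\},\qquad
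\bar D(\kappa)=\tr\big(\Lambda(\Lambda+\kappa I)^{-1}\big).
\]
Since $\tr\Lambda\le1$, both are at most $\min\{d,1/\kappa\}$.

\subsection{Batched Robust TD Learning Algorithm}
We clip the reward instead of the semi-gradient, and replace projection by a small
ridge term. The recursion then stays linear in $\Theta$.

\begin{algo}[Batched Robust TD]\label{alg:td}
The inputs are a ridge level $\kappa\in(0,1]$, a batch size $n\ge1$ and a clipping
radius $b>0$. Set $N=\lceil H^2/\kappa\rceil$, $\eta=1/(5H)$ and $\Theta(1)=0$. For
$j=1,\dots,N$, skip $n$ samples, let $I_j$ index the next $n$ samples, and set
\[
\Theta(j+1)=\Big(1-\frac{\eta\kappa}H\Big)\Theta(j)
+\frac\eta n\sum_{t\in I_j}\Big([R_t]_b+\gamma f_{\Theta(j)}(X_t')
-f_{\Theta(j)}(X_t)\Big)\Phi(X_t).
\]
Return $\bar\Theta=\frac1N\sum_{j=1}^N\Theta(j)$. The run uses $2nN$ samples.
\end{algo}

For high confidence we combine several runs. Let $\mathsf{Mean}_\delta$ be the
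polynomial-time estimator of Hopkins \cite{Hopkins}. Its guarantee and the absolute
constant $C_0$ are stated in Lemma~\ref{lem:hopkins}.

\begin{algo}[Aggregated Robust TD]\label{alg:agg}
The inputs are $T$, $\rho>0$, $\eps\in(0,\rho^2]$ and $\delta\in(0,1)$. Set
$\kappa=\eps/\rho^2$, take $N$ as above, and let
\[
L_\delta=\log\frac3\delta,\quad J=\lceil C_0L_\delta\rceil,\quad
N_0=\Big\lceil\frac{10}\kappa\log\frac{48}{\kappa\delta}\Big\rceil,\quad N_+=N_0+JN.
\]
The algorithm is defined for $T\ge4N_+$.
\begin{enumerate}
\item Collect $N_0$ states $x_1,\dots,x_{N_0}$, skipping $\lfloor T/(4N_0)\rfloor$
samples before each. Form
$\hS=\kappa I+\frac1{N_0}\sum_i\Phi(x_i)\Phi(x_i)^\top$.
\item Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\hS$ with
eigenvalue greater than $3\kappa$. Set $k=\operatorname{rank}\Pi+L_\delta$.
\item On the following samples, run Algorithm~\ref{alg:td} $J$ times in succession
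with $n=\lfloor T/(4JN)\rfloor$ and $b=\sqrt\eps\,T/(Hk)$. Call the outputs
$\bar\Theta^{(1)},\dots,\bar\Theta^{(J)}$.
\item With $Y_i=\hS^{1/2}\Pi\bar\Theta^{(i)}$, return
$\widehat\Theta=\hS^{-1/2}\Pi\,\mathsf{Mean}_{\delta/3}(Y_1,\dots,Y_J)$.
\end{enumerate}
\end{algo}
Steps 1 and 3 each use at most $T/2$ samples. Unlike Algorithm~\ref{alg:td}, this
procedure stores and diagonalizes a $d\times d$ matrix.

\subsection{Finite-Time Bounds for Batched Robust TD Learning}

\begin{assumption}\label{as:mrp}
\emph{1. Ergodicity:} there are $m>0$ and $\zeta\in(0,1)$ with
$\max_x\|\cP^t(x,\cdot)-\mu\|_{\mathsf{TV}}\le m\zeta^t$ for all $t\ge1$.
\emph{2. Heavy tails:} there are $p\in(0,1]$ and $\sigma>0$ with
$\E[|R_t|^{1+p}|X_t=x]\le\sigma^{1+p}$ for all $x$.
\end{assumption}

\begin{assumption}[Sampling]\label{as:samp}
Either \emph{(a)} the triples are iid with $X_t\sim\mu$, or \emph{(b)} they form a
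trajectory, $X_{t+1}=X_t'$, with arbitrary $X_1$.
\end{assumption}

\begin{assumption}[Bounded fixed point]\label{as:fp}
There is $\Ts$ with $\|\Ts\|_2\le\rho$ whose Bellman residual
$e=r+\gamma\cP f_{\Ts}-f_{\Ts}$ satisfies $\sum_x\mu(x)e(x)\Phi(x)=0$.
\end{assumption}

The realizability assumption of \cite{CE} is the case $e=0$, in which $f_{\Ts}=\cV$.
Their constant $u_0$ is our $\sigma^{1+p}$, and their condition $|r|\le1$ is not
needed.

Under iid sampling, put $\tau(s)=\tau_0=1$. Under Markovian sampling, put
$\tau(s)=\min\{t\ge1:m\zeta^t\le s\}$ and $\tau_0=1+4\sum_{t\ge1}(m\zeta^t)^{1/2}$.
Define
\[
\nu^2=\rho^2+\tau_0\|e\|_\infty^2,\qquad
\fC(\eps)=\Big(\frac{H^2\sigma^2}\eps\Big)^{\frac{1+p}{2p}}+\frac{H^2\nu^2}\eps .
\]
The quantity $\fC(\eps)$ will be the cost of learning one direction. In the realizable
case $\nu=\rho$.

Call the batches \emph{ideal} if they are independent and each starts from $\mu$. This
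holds under iid sampling. On a trajectory it holds up to a small total variation error
(Lemma~\ref{lem:couple}). All our upper bounds rest on the next lemma, which is proved
in Appendix~\ref{app:td} along with the theorems of this section.

\begin{lemma}[Bias and covariance of one run]\label{lem:main}
Let Assumptions \ref{as:mrp}--\ref{as:fp} hold and let the batches be ideal. Put
$\Sigma=\Lambda+\kappa I$, $\bar\beta=\sigma^{1+p}b^{-p}$ and
$v=3(b\bar\beta+\nu^2)$. The output of Algorithm~\ref{alg:td} can be written as
$\bar\Theta=\Ts+\bar U+\bar Z$, where $\E\bar Z=0$ and
\[
\E\|\bar U\|_\Sigma^2\le22\kappa\rho^2+12H^2\bar\beta^2,\qquad
\E[\bar Z\bar Z^\top]\preceq\frac{4H^2v}{nN}\Sigma^{-1},\qquad
\E\|\bar Z\|_2^2\le\frac v{5n\kappa}.
\]
\end{lemma}

A single choice of radius works for all $p$ and $\sigma$.

\begin{lemma}[Clipping radius]\label{lem:radius}
If $k>0$, $T\ge k\,\fC(\eps)$ and $b=\sqrt\eps\,T/(Hk)$, then
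$H\bar\beta\le\sqrt\eps$ and $H^2v\le6\eps T/k$.
\end{lemma}
\begin{proof}
The first term of $\fC$ gives $b\ge\sigma(H\sigma/\sqrt\eps)^{1/p}$, which is
equivalent to the first claim. Hence $H^2b\bar\beta\le Hb\sqrt\eps=\eps T/k$. The
second term of $\fC$ gives $H^2\nu^2\le\eps T/k$.
\end{proof}

\begin{theorem}[Expected error -- iid or Markovian sampling]\label{thm:exp}
Let Assumptions \ref{as:mrp}--\ref{as:fp} hold. Let $\eps\in(0,\rho^2]$ and
$\kappa=\eps/\rho^2$. Take any positive $k\ge\bar D(\kappa)$, for instance
$k=\min\{d,\rho^2/\eps\}$. If
\[
T\ge\max\big\{k\,\fC(\eps),\;2N\tau(\kappa/N)\big\},
\]
then Algorithm~\ref{alg:td} with $n=\lfloor T/(2N)\rfloor$ and $b=\sqrt\eps\,T/(Hk)$
satisfies
\[
\E\big\|[f_{\bar\Theta}]_\rho-f_{\Ts}\big\|_\mu^2\le250\,\eps.
\]
\end{theorem}

\begin{remark}
Fix $p<1$ and the constants $\gamma,\sigma,\rho,\nu,m,\zeta$. Solving for $\eps$ gives
the expected error
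\[
\cO\Big(\min\Big\{T^{-\frac{2p}{1+3p}},\;(d/T)^{\frac{2p}{1+p}}\Big\}\Big).
\]
Since $\frac{2p}{1+3p}>\frac p{1+p}$ and $\frac{2p}{1+p}>p$, this improves both rates of
\cite[Theorem~1]{CE} and the Markovian rate of \cite[Theorem~2]{CE}.
\end{remark}

We now state the main result.

\begin{theorem}[High-probability bound -- iid or Markovian sampling]\label{thm:hp}
There is an absolute constant $C_2$ with the following property. Let Assumptions
\ref{as:mrp}--\ref{as:fp} hold, let $\eps\in(0,\rho^2]$ and $\delta\in(0,1)$, and
suppose that
\begin{equation}\label{eq:T}
T\ge\max\Big\{\big(D(\eps/\rho^2)+L_\delta\big)\,\fC(\eps),\;
4N_+\,\tau\Big(\frac\delta{3N_+}\Big)\Big\}.
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:agg} satisfies
$\Lambda\preceq2\hS$ and $\|\widehat\Theta-\Ts\|_{\hS}^2\le C_2\eps$, and therefore
\[
\|f_{\widehat\Theta}-f_{\Ts}\|_\mu^2\le2C_2\,\eps .
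\]
\end{theorem}

Here $N_+=\cO\big(\frac{\rho^2}\eps(H^2L_\delta+\log\frac{\rho^2}\eps)\big)$. The second
entry of \eqref{eq:T} is thus $\tilde\cO(1/\eps)$ and does not depend on $d$.

\begin{proof}[Proof sketch]
The random update matrix and its transpose both contract in mean square. Running the
first contraction forward in time shows that the clipping bias enters the error
squared. Running the second backward in time bounds the variance in each direction.
Together they give Lemma~\ref{lem:main}. The directions removed by $\Pi$ cost at most
$3\kappa\rho^2=3\eps$, and at most $D(\kappa)$ directions remain. The error of a
sub-Gaussian mean estimator is governed by the trace of the covariance plus $L_\delta$
times its norm, which produces the sum $D(\kappa)+L_\delta$. The complete argument is
in Appendix~\ref{app:td}.
\end{proof}

Algorithm~\ref{alg:agg} does not use $p,\sigma,\Lambda,m$ or $\zeta$. Its guarantee is
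stated in an observable norm, so Lepski's method \cite{Lepski} removes $\eps$ as well.

\begin{corollary}[Adaptation]\label{cor:adapt}
For $T\ge2$, there is an estimator with inputs $T,\delta,\rho,\gamma$ only that has the
following property. Suppose that Assumptions \ref{as:mrp}--\ref{as:fp} hold, and that
$\eps\in(0,\rho^2]$ satisfies \eqref{eq:T} with $\delta$ replaced by
$\delta/\lceil\log_2T\rceil$. Then
$\|f_{\widehat\Theta}-f_{\Ts}\|_\mu^2\le16C_2\eps$ with probability at least $1-\delta$.
\end{corollary}

\begin{theorem}[Lower bound for every spectrum]\label{thm:lower}
Fix $\Lambda\succeq0$ with $\tr\Lambda\le1$, and fix $p\in(0,1]$, $\sigma,\rho>0$,
$\gamma\in[0,1)$, $\zeta\in(0,1)$ and $\delta\in(0,\frac14]$. Put
$H_\zeta=1/(1-\gamma\zeta)$. Let $\eps>0$ satisfy $D(9\eps/\rho^2)\ge1$ and
$3\sqrt\eps\le H_\zeta\min\{1,\sigma/2\}$.

There are a kernel $\cP$, features with second-moment matrix $\Lambda$, and a finite
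family of reward laws such that Assumptions \ref{as:mrp} and \ref{as:fp} hold with
$m=1$, $e=0$ and $|r|\le1$, and the following is true under either sampling scheme. If
an estimator, which may know $\cP$, satisfies
$\Pb(\|\widehat\cV-\cV\|_\mu^2>\eps)\le\delta$ for each of these laws, then
\[
T\ge\frac1{20}\Big(D(9\eps/\rho^2)+\log\frac1\delta\Big)
\Big(\frac{H_\zeta^2\sigma^2}{9\eps}\Big)^{\frac{1+p}{2p}}.
\]
\end{theorem}

\begin{remark}[In what sense the bounds match]\label{rem:match}
For $\delta\le\frac14$, let
\[
T^\star(\eps)=\Big(D(\eps/\rho^2)+\log\frac1\delta\Big)
\Big(\frac{H^2\sigma^2}\eps\Big)^{\frac{1+p}{2p}}.
\]
For $p<1$, the second term of $\fC$ and the second entry of \eqref{eq:T} contribute
$o(T^\star(\eps))$ as $\eps\to0$, uniformly in $d$ and $\Lambda$. So for small $\eps$,
$CT^\star(\eps/C)$ samples suffice for error $\eps$, with $C$ absolute. If $m\ge1$ and
$\zeta\ge\gamma$, then $H_\zeta\ge H/2$, and $T^\star(36\eps)/20$ samples are necessary.
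For smaller $\zeta$, the two bounds differ only in having $H$ or $H_\zeta$ as the
horizon.

Taking $\Lambda=I_d/d$ with $d=\lfloor\rho^2/(9\eps)\rfloor$ gives the dimension-free
order $\eps^{-\frac32-\frac1{2p}}$. Any fixed $\Lambda\succ0$ gives
$d\,\eps^{-\frac12-\frac1{2p}}$. By Markov's inequality, these lower bounds also apply
to the expected error. For $p=1$, the extra terms in \eqref{eq:T} are no longer
negligible, and we do not claim that they are sharp.
\end{remark}

\section{Natural Actor-Critic for Policy Optimization under Heavy Tails}

\subsection{Policy Optimization Problem}
Consider a discounted MDP with finite state space $\mathbb S$, finite action space $\A$
with $|\A|\ge2$, and initial distribution $\mu_0$. A policy $\pi$ induces a Markov
reward process on $\X=\mathbb S\times\A$, with value function $\cQ^\pi$ and stationary
distribution $\mu^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. Let $\cV^\pi(\mu_0)$ be its expected
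discounted return, and let $\pi^\star$ maximize it. The discounted occupancy measure of
$\pi^\star$ is
$\mathsf d^\star(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pb^{\pi^\star}(S_t=s)$, with
$S_1\sim\mu_0$. As in \cite{CE}, we use the policies
$\pi_W(a|s)\propto\exp\langle W,\Phi(s,a)\rangle$.

\subsection{Natural Actor-Critic Algorithm}
\begin{algo}\label{alg:nac}
Set $W(1)=0$. For $i=1,\dots,K$, let $\pi_i=\pi_{W(i)}$. Run Algorithm~\ref{alg:td} on
fresh iid samples from the process of $\pi_i$ to obtain $\bar\Theta_i$, and set
$W(i+1)=W(i)+\alpha\bar\Theta_i$.
\end{algo}
The actor is that of \cite{CE,AKLM}. Only the critic and its sample budget change.

\subsection{Finite-Time Bounds for Natural Actor-Critic}
We keep the conditions of \cite[Theorem~4]{CE}.

\begin{assumption}[Realizability and concentrability]\label{as:nac}
For each $i$, the process of $\pi_i$ satisfies Assumptions \ref{as:mrp},
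\ref{as:samp}(a) and \ref{as:fp} with $e=0$ and common $p,\sigma,\rho$. Moreover,
$\mathsf d^\star(s)\pi^\star(a|s)\le\Cc\,\mu^{\pi_i}(s,a)$ for all $(s,a)$.
\end{assumption}

\begin{theorem}[Finite-time bound for natural actor-critic]\label{thm:nac}
Let Assumption~\ref{as:nac} hold, and let $\kappa\in(0,1]$ and $K\ge1$. With $v$ as in
Lemma~\ref{lem:main}, choose
\[
b=\Big(\frac{H\sigma^{1+p}}{\rho\sqrt\kappa}\Big)^{\frac1p},\qquad
n=\Big\lceil\frac v{\rho^2}\min\Big\{|\A|,d,\frac1\kappa\Big\}\Big\rceil,\qquad
\alpha=\frac{\sqrt{\log|\A|}}{8\rho\sqrt K}.
\]
Then Algorithm~\ref{alg:nac} satisfies
\[
\frac1K\sum_{i=1}^K\E\big[\cV^{\pi^\star}(\mu_0)-\cV^{\pi_i}(\mu_0)\big]
\le H\rho\Big(16\sqrt{\frac{\log|\A|}K}+12\sqrt{\Cc\kappa}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:nac}.

\begin{remark}[Sample complexity]
For error $\eps$, take $K\asymp\eps^{-2}\log|\A|$ and $\kappa\asymp\eps^2$. Then
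$N\asymp\eps^{-2}$ and $v\asymp\eps^{1-\frac1p}$, so the number of samples is
\[
2KNn=\cO\big(\min\{|\A|,d,\eps^{-2}\}\,\eps^{-3-\frac1p}\log|\A|\big).
\]
By Markov's inequality, the best iterate among $\lceil\log_2(1/\delta)\rceil$
independent restarts has error at most $2\eps$ with probability at least $1-\delta$.
The best-iterate bound in \cite{CE} needs $\tilde\cO(\eps^{-4-\frac2p})$ samples. Our
exponent is smaller for every $p$ when $|\A|$ or $d$ is fixed, and for every $p<1$ in
general.
\end{remark}

\section{Conclusion}
Under infinite-variance rewards, the leading cost of linear value prediction is
$(H^2\sigma^2/\eps)^{\frac{1+p}{2p}}$ samples for each relevant feature direction and
for each unit of $\log(1/\delta)$. Batched TD with clipped rewards attains this cost on
one trajectory. We have not determined the sharp lower-order terms, the sharp horizon
for chains that mix much faster than $H$, or the optimal complexity of policy
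optimization.

\appendix
\section{Proofs for Batched Robust TD Learning}\label{app:td}
We use two published concentration results and the standard blocking argument
\cite{Yu}.

\begin{lemma}[Theorem 1.2 in \cite{Hopkins}]\label{lem:hopkins}
There are absolute constants $C_0,C_1\ge1$ and a polynomial-time estimator
$\mathsf{Mean}_\delta$ with the following property. Let $Y_1,\dots,Y_J$ be iid in $\R^d$
with covariance $\Gamma$, where $J\ge C_0\log(1/\delta)$. With probability at least
$1-\delta$,
\[
\|\mathsf{Mean}_\delta(Y_1,\dots,Y_J)-\E Y_1\|_2^2
\le C_1\,\frac{\tr\Gamma+\|\Gamma\|\log(1/\delta)}J.
\]
\end{lemma}

\begin{lemma}[Theorem 7.7.1 in \cite{Tropp}, applied to both signs]\label{lem:tropp}
Let $S_i$ be independent, centered, symmetric random matrices with $\|S_i\|\le L$ and
$\sum_i\E S_i^2\preceq V\ne0$. For $t\ge\|V\|^{1/2}+L/3$,
\[
\Pb\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)
\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
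\]
\end{lemma}

\begin{lemma}[Blocking]\label{lem:couple}
Under Markovian sampling, fix $M$ disjoint intervals of time indices. Suppose each is
immediately preceded by at least $g\ge1$ indices that belong to no interval. The joint
law of the samples in these intervals is within total variation distance $Mm\zeta^g$ of
the law in which the intervals are independent and each starts from $\mu$.
\end{lemma}
\begin{proof}
Let an interval start at time $t$. Given $X_{t-g}$ and the samples in the earlier
intervals, $X_t$ has law $\cP^g(X_{t-g},\cdot)$. So, given the earlier intervals, the
law of $X_t$ is within $m\zeta^g$ of $\mu$. Given also $X_t$, the rest of the interval
has the same law in both models. Couple the intervals one after another and take a union
bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\textbf{Step 1: decomposition.} Let $\beta(x)=\E[[R_t]_b|X_t=x]-r(x)$. From
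$|[R]_b-R|\le|R|^{1+p}b^{-p}$ and $[R]_b^2\le|R|^{1+p}b^{1-p}$ we get
\[
|\beta(x)|\le\bar\beta,\qquad\E\big[[R_t]_b^2\,\big|\,X_t\big]\le b\bar\beta .
\]
The clipped TD error at $\Ts$ is
$[R_t]_b+\gamma f_{\Ts}(X_t')-f_{\Ts}(X_t)=\beta(X_t)+\xi_t+\xi_t'+e(X_t)$, where
\[
\xi_t=[R_t]_b-\E\big[[R_t]_b\,\big|\,X_t\big],\qquad
\xi_t'=\gamma\big(f_{\Ts}(X_t')-\cP f_{\Ts}(X_t)\big).
\]
Define
\begin{gather*}
B_j=\frac1n\sum_{t\in I_j}\Phi(X_t)\big(\Phi(X_t)-\gamma\Phi(X_t')\big)^\top
+\frac\kappa HI,\qquad M_j=I-\eta B_j,\\
c_j=\frac1n\sum_{t\in I_j}\beta(X_t)\Phi(X_t)-\frac\kappa H\Ts,\qquad
z_j=\frac1n\sum_{t\in I_j}\big(\xi_t+\xi_t'+e(X_t)\big)\Phi(X_t).
\end{gather*}
These are bounded functions of batch $j$. We have $\Theta(j)-\Ts=U_j+Z_j$, where
\[
U_1=-\Ts,\quad U_{j+1}=M_jU_j+\eta c_j,\qquad Z_1=0,\quad Z_{j+1}=M_jZ_j+\eta z_j.
\]
Let $\bar U$ and $\bar Z$ be the averages over $j=1,\dots,N$. Both $U_j$ and $Z_j$ are
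independent of batch $j$.

\textbf{Step 2: noise in one batch.} We claim that
\begin{equation}\label{eq:noise}
\E z_j=0,\qquad\E\langle y,z_j\rangle^2\le\frac vn\|y\|_\Lambda^2\quad
\text{for all }y\in\R^d.
\end{equation}
The sequences $\xi_tf_y(X_t)$ and $\xi'_tf_y(X_t)$ are martingale differences. Their
batch averages therefore have second moments at most $b\bar\beta\|y\|_\Lambda^2/n$ and
$\rho^2\|y\|_\Lambda^2/n$.

The function $g=ef_y$ has $\mu$-mean zero by Assumption~\ref{as:fp}. On a stationary
trajectory, Cauchy--Schwarz with weights $\mu(x)|\cP^t(x,x')-\mu(x')|$ gives the
classical covariance bound
\[
|\E g(X_s)g(X_{s+t})|
=\Big|\sum_{x,x'}\mu(x)\big(\cP^t(x,x')-\mu(x')\big)g(x)g(x')\Big|
\le\big(2m\zeta^t\|g\|_\mu^2\big)^{1/2}\big(2\|g\|_\mu^2\big)^{1/2}.
\]
So, under either sampling scheme, the batch average of $g(X_t)$ has second moment at
most $\tau_0\|e\|_\infty^2\|y\|_\Lambda^2/n$. The square of a sum of three terms is at
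most three times the sum of their squares, and \eqref{eq:noise} follows.

\textbf{Step 3: two contractions.} Fix $y$. Both $X_t$ and $X_t'$ have law $\mu$, so
Cauchy--Schwarz gives, as in \cite{TVR},
\[
\E\,y^\top B_jy\ge(1-\gamma)\|y\|_\Lambda^2+\frac\kappa H\|y\|_2^2
=\frac1H\|y\|_\Sigma^2 .
\]
Since $\|\Phi\|_2\le1$ and $\kappa/H\le\sqrt\kappa$, we also have
\[
\|B_jy\|_2\le\frac1n\sum_{t\in I_j}\big(|f_y(X_t)|+|f_y(X_t')|\big)+\sqrt\kappa\|y\|_2,
\qquad
\|B_j^\top y\|_2\le\frac2n\sum_{t\in I_j}|f_y(X_t)|+\sqrt\kappa\|y\|_2 .
\]
By Minkowski's inequality, each right side has $L^2$ norm at most
$2\|y\|_\Lambda+\sqrt\kappa\|y\|_2\le\sqrt5\|y\|_\Sigma$. As
$2\eta/H-5\eta^2=\eta/H$, we conclude that
\begin{equation}\label{eq:contract}
\max\big\{\E\|M_jy\|_2^2,\;\E\|M_j^\top y\|_2^2\big\}
\le\|y\|_2^2-\frac\eta H\|y\|_\Sigma^2 .
\end{equation}

\textbf{Step 4: the bias.} Let $a=(\bar\beta^2+\kappa\rho^2/H^2)^{1/2}$. Then
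$\|c_j\|_2\le\sqrt2\,a$, and
\[
\E\langle y,c_j\rangle\le\bar\beta\|y\|_\Lambda+\frac{\kappa\rho}H\|y\|_2
\le a\|y\|_\Sigma .
\]
Using $\E\|B_jy\|_2\le\sqrt5\|y\|_\Sigma$ and $\eta\le1/5$, we get
\[
2\,\E\langle M_jy,c_j\rangle\le(2+2\sqrt{10}\,\eta)\,a\|y\|_\Sigma
\le3.3\,a\|y\|_\Sigma\le\frac{\|y\|_\Sigma^2}{2H}+5.5Ha^2 .
\]
Also $\eta\|c_j\|_2^2\le0.4Ha^2$. Apply these bounds and \eqref{eq:contract}
conditionally on $U_j$:
\[
\E\|U_{j+1}\|_2^2\le\E\|U_j\|_2^2-\frac\eta{2H}\E\|U_j\|_\Sigma^2+6\eta Ha^2 .
\]
Sum over $j$, and use Jensen's inequality and $N\ge H^2/\kappa$:
\[
\E\|\bar U\|_\Sigma^2\le\frac{2H\rho^2}{\eta N}+12H^2a^2
\le22\kappa\rho^2+12H^2\bar\beta^2 .
\]

\textbf{Step 5: the covariance.} Fix $h\in\R^d$. Define $y_{N+1}=0$ and
$y_j=h+M_j^\top y_{j+1}$ for $j=N,\dots,1$. Then $y_{j+1}$ depends only on the batches
after $j$. The recursions give
\[
\langle y_{j+1},Z_{j+1}\rangle-\langle y_j,Z_j\rangle
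=\eta\langle y_{j+1},z_j\rangle-\langle h,Z_j\rangle .
\]
The left side sums to zero over $j=1,\dots,N$, so
$\langle h,\bar Z\rangle=\frac\eta N\sum_{j=1}^N\langle y_{j+1},z_j\rangle$. The $j$th
summand has mean zero given the batches after $j$, and those batches determine all later
summands. Hence the summands are centered and orthogonal. In particular $\E\bar Z=0$,
and \eqref{eq:noise} gives
\begin{equation}\label{eq:var}
\E\langle h,\bar Z\rangle^2\le\frac{\eta^2v}{nN^2}\,S,\qquad
S:=\sum_{j=2}^N\E\|y_j\|_\Sigma^2 .
\end{equation}
Since $M_j$ is independent of $y_{j+1}$, the transposed case of \eqref{eq:contract}
yields
\[
\E\|y_j-h\|_2^2\le\E\|y_{j+1}\|_2^2-\frac\eta H\E\|y_{j+1}\|_\Sigma^2 .
\]
Sum over $j=1,\dots,N$ and drop the nonnegative term $\E\|y_1-h\|_2^2$:
\[
\frac\eta HS\le\sum_{j=2}^N\E\big[\|y_j\|_2^2-\|y_j-h\|_2^2\big]
\le2\sum_{j=2}^N\E\langle h,y_j\rangle\le2\|h\|_{\Sigma^{-1}}\sqrt{NS}.
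\]
Thus $S\le4H^2N\|h\|_{\Sigma^{-1}}^2/\eta^2$. Inserting this in \eqref{eq:var} proves
the covariance bound.

\textbf{Step 6: the Euclidean bound.} By independence and induction, $\E Z_j=0$. So
$\E\langle M_jZ_j,z_j\rangle=\langle\E Z_j,\E[M_j^\top z_j]\rangle=0$. From
\eqref{eq:noise}, \eqref{eq:contract}, $\tr\Lambda\le1$ and $\Sigma\succeq\kappa I$,
\[
\E\|Z_{j+1}\|_2^2\le\Big(1-\frac{\eta\kappa}H\Big)\E\|Z_j\|_2^2+\frac{\eta^2v}n .
\]
By induction, $\E\|Z_j\|_2^2\le\eta Hv/(n\kappa)=v/(5n\kappa)$. Jensen's inequality
gives the same bound for $\bar Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We have $n\ge\tau(\kappa/N)\ge1$, and hence $nN\ge T/4$. For ideal batches, Lemmas
\ref{lem:main} and \ref{lem:radius} give
\[
\E\|\bar U\|_\Lambda^2\le34\eps,\qquad
\E\|\bar Z\|_\Lambda^2\le\frac{96\eps}k\tr(\Lambda\Sigma^{-1})\le96\eps .
\]
So $\E\|f_{\bar\Theta}-f_{\Ts}\|_\mu^2\le(\sqrt{34}+\sqrt{96})^2\eps\le245\eps$. Since
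$|f_{\Ts}|\le\rho$, clipping the predictions at $\rho$ does not increase the loss, and
it bounds the loss by $4\rho^2$. By Lemma~\ref{lem:couple}, passing to a trajectory adds
at most $4\rho^2Nm\zeta^n\le4\rho^2\kappa=4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
The algorithm reads $N_+$ deterministic intervals: $N_0$ single samples and $JN$
batches. By \eqref{eq:T}, each is preceded by at least $\tau(\delta/(3N_+))$ skipped
samples. By Lemma~\ref{lem:couple}, it suffices to prove the claim with failure
probability $2\delta/3$ when these intervals are independent and start from $\mu$.

\textbf{Step 1: the estimated norm.} Let $w_i=\Sigma^{-1/2}\Phi(x_i)$,
$G=\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ and $S_i=w_iw_i^\top-G$. We have
$\|w_i\|_2^2\le1/\kappa$, $0\preceq G\preceq I$ and $\tr G\le1/\kappa$. Hence $S_i$ is
centered, $\|S_i\|\le1/\kappa$ and $\E S_i^2\preceq G/\kappa$.

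Let $G'$ be $G$ with one largest eigenvalue raised to $1$, so that $\|G'\|=1$ and
$\tr G'\le2/\kappa$. Apply Lemma~\ref{lem:tropp} with $V=N_0G'/\kappa$, $L=1/\kappa$ and
$t=N_0/2$. This $t$ is allowed because $N_0\kappa\ge10$. The resulting failure
probability is at most $\frac{16}\kappa\exp(-3N_0\kappa/28)\le\delta/3$. Outside this
event,
\begin{equation}\label{eq:iso}
\tfrac12\Sigma\preceq\hS\preceq\tfrac32\Sigma .
\end{equation}
From now on, condition on states $x_1,\dots,x_{N_0}$ for which \eqref{eq:iso} holds. In
particular $\Lambda\preceq2\hS$. If $\lambda_i(\hS)>3\kappa$, then
$\lambda_i(\Sigma)>2\kappa$, and so $\lambda_i(\Lambda)>\kappa$. Thus
$\operatorname{rank}\Pi\le D(\kappa)$, and \eqref{eq:T} gives $T\ge k\,\fC(\eps)$.

\textbf{Step 2: one run.} The radius $b$ is now fixed, and $Y_1,\dots,Y_J$ are iid. The
matrix $Q=\hS^{1/2}\Pi$ is symmetric because $\Pi$ commutes with $\hS$. By
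\eqref{eq:iso},
\[
Q^2\preceq\hS\preceq\tfrac32\Sigma,\qquad
Q\Sigma^{-1}Q\preceq\tfrac32Q\hS^{-1}Q=\tfrac32\Pi .
\]
Since $n\ge1$, we have $nN\ge T/(8J)$. By Lemmas \ref{lem:main} and \ref{lem:radius},
$Y_1=Q\Ts+Q\bar U+Q\bar Z$, with
\[
\E\|Q\bar U\|_2^2\le51\eps,\qquad\E[Q\bar Z]=0,\qquad
\E[Q\bar Z\bar Z^\top Q]\preceq\frac{288J\eps}k\Pi .
\]
Therefore $\|\E Y_1-Q\Ts\|_2^2\le51\eps$, and the covariance of $Y_1$ satisfies
$\Gamma\preceq2\E[Q\bar U\bar U^\top Q]+\frac{576J\eps}k\Pi$. As $J\ge L_\delta\ge1$,
\[
\frac{\tr\Gamma+L_\delta\|\Gamma\|}J
\le102\eps\,\frac{1+L_\delta}J+576\eps\,\frac{\operatorname{rank}\Pi+L_\delta}k
\le780\eps .
\]

\textbf{Step 3: aggregation.} Let $\widehat Y=\mathsf{Mean}_{\delta/3}(Y_1,\dots,Y_J)$.
By Lemma~\ref{lem:hopkins}, with conditional probability at least $1-\delta/3$ we have
$\|\widehat Y-Q\Ts\|_2^2\le(1560C_1+102)\eps$. Now
\[
\hS^{1/2}(\widehat\Theta-\Ts)=\Pi(\widehat Y-Q\Ts)-\hS^{1/2}(I-\Pi)\Ts .
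\]
The two vectors on the right are orthogonal. The second has squared norm at most
$3\kappa\rho^2=3\eps$, by the definition of $\Pi$. The theorem follows with
$C_2=1560C_1+105$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $\ell=\lceil\log_2T\rceil$ and $\eps_i=2^{-i}\rho^2$. Run Algorithm~\ref{alg:agg} on
the same data with inputs $(\eps_i,\delta/\ell)$, for every $i\ge0$ for which it is
defined. These indices form an initial segment. There are at most $\ell$ of them, since
$N_+\ge2^i$. (If there are none, return $0$.) Let
\[
\mathcal E_i=\{\Theta:\|\Theta-\widehat\Theta_i\|_{\hS_i}^2\le C_2\eps_i\},
\]
and return a point of the last nonempty intersection
$\mathcal E_0\cap\dots\cap\mathcal E_i$.

Choose $i^\star$ with $\eps\le\eps_{i^\star}<2\eps$. The right side of \eqref{eq:T} is
nonincreasing in $\eps$, so Theorem~\ref{thm:hp} applies to every $i\le i^\star$. With
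probability at least $1-\delta$, we have
$\Ts\in\mathcal E_0\cap\dots\cap\mathcal E_{i^\star}$ and
$\Lambda\preceq2\hS_{i^\star}$. The output and $\Ts$ then both lie in
$\mathcal E_{i^\star}$. Their squared $\Lambda$-distance is at most
$8C_2\eps_{i^\star}\le16C_2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: the instances.} After a rotation,
$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with nonincreasing entries. Put
$D=D(9\eps/\rho^2)$, and let $k$ be the largest power of two with $k\le D$. Let
$(h_{ij})\in\{\pm1\}^{k\times k}$ be a Hadamard matrix. The states are
$x=(i,s_0,s_{k+1},\dots,s_d)$, where $i\in\{1,\dots,k\}$ and the other coordinates are
signs. Let $\mu$ be uniform, and set
\[
\cP(x,x')=\zeta\mathbf 1\{x'=x\}+(1-\zeta)\mu(x'),\qquad
\Phi_j(x)=\begin{cases}\sqrt{\lambda_j}\,s_0h_{ij},&j\le k,\\
\sqrt{\lambda_j}\,s_j,&j>k.\end{cases}
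\]
The ergodicity condition holds with $m=1$. Also $\|\Phi(x)\|_2^2=\tr\Lambda\le1$, and
the second-moment matrix is $\Lambda$.

Let $a=3\sqrt\eps/H_\zeta\le1$ and $q=(a/\sigma)^{1+1/p}\le\frac14$. Let $\chi_t$ be iid
Bernoulli$(q)$ variables, independent of all states. For $\omega\in\{\pm1\}^k$, the
reward at $X_t=x$ is
\[
R_t=\omega_is_0\chi_t\,a/q .
\]
Its moment of order $1+p$ is $a^{1+p}q^{-p}=\sigma^{1+p}$, and its mean is
$r(x)=a\omega_is_0$. As $r$ has $\mu$-mean zero, $\cP r=\zeta r$. Hence
$\cV(x)=H_\zeta r(x)=3\sqrt\eps\,\omega_is_0$.

By orthogonality, $\omega_i=\sum_{j\le k}c_jh_{ij}$ for some $c$ with $\sum_jc_j^2=1$.
Set $\Ts_j=3\sqrt\eps\,c_j/\sqrt{\lambda_j}$ for $j\le k$, and $\Ts_j=0$ otherwise. Then
$\cV=f_{\Ts}$ and $\|\Ts\|_2^2\le9\eps/\lambda_k\le\rho^2$.

\textbf{Step 2: unobserved signs.} Draw $\omega$ uniformly. Given an estimate
$\widehat\cV$, let $\widehat\omega_i$ be the sign of the average of $s_0\widehat\cV(x)$
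over the states with first coordinate $i$, with ties broken as $+1$. By Jensen's
inequality,
\[
\|\widehat\cV-\cV\|_\mu^2\ge\frac{9\eps}k\,\#\{i:\widehat\omega_i\ne\omega_i\}.
\]
The event $\mathcal G=\{\sum_{t\le T}\chi_t\le k/2\}$ is determined by the data. On
$\mathcal G$, at least $k/2$ indices $i$ have produced no nonzero reward. The likelihood
does not involve their signs, so given the data these signs are independent and uniform.
By symmetry, at least half of them are guessed wrongly with conditional probability at
least $\frac12$. The error is then at least $9\eps/4>\eps$. Consequently
$\Pb(\mathcal G)\le2\delta\le\frac12$.

\textbf{Step 3: conclusion.} If $qT\le k/8$, Markov's inequality would give
$\Pb(\mathcal G)\ge\frac34$. So $qT>k/8\ge D/16$. Also
$2\delta\ge\Pb(\mathcal G)\ge(1-q)^T\ge\exp(-2qT)$. Since $\delta\le\frac14$, this gives
$qT\ge\frac12\log\frac1{2\delta}\ge\frac14\log\frac1\delta$. Adding $16qT\ge D$ and
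$4qT\ge\log\frac1\delta$ proves the theorem.
\end{proof}

\section{Proofs for Natural Actor-Critic}\label{app:nac}
\begin{proof}[Proof of Theorem~\ref{thm:nac}]
We use the potential
$\mathcal L_i=\sum_s\mathsf d^\star(s)\,
\mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,\pi_i(\cdot|s)\big)$ of \cite{AKLM}. It
satisfies $\mathcal L_i\ge0$ and $\mathcal L_1\le\log|\A|$. Let $\E_i$ denote
expectation given the first $i-1$ rounds. Write
$\bar\Theta_i=\Ts_i+\bar U_i+\bar Z_i$ as in Lemma~\ref{lem:main}, and let $\Sigma_i$ be
the corresponding matrix $\Sigma$. Put
\[
h_i=\sum_{s,a}\mathsf d^\star(s)\big(\pi^\star(a|s)-\pi_i(a|s)\big)\Phi(s,a).
\]
We have $\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp(\alpha f_{\bar\Theta_i}(s,a))$. Hoeffding's
lemma, applied to the normalizing constant, gives
\begin{equation}\label{eq:drift}
\mathcal L_{i+1}-\mathcal L_i\le-\alpha\langle h_i,\bar\Theta_i\rangle
+\frac{\alpha^2}2\sum_s\mathsf d^\star(s)\max_af_{\bar\Theta_i}(s,a)^2 .
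\end{equation}

\textbf{The linear term.} Since $\cQ^{\pi_i}=f_{\Ts_i}$, the performance difference
lemma \cite{KL} reads
\[
\cV^{\pi^\star}(\mu_0)-\cV^{\pi_i}(\mu_0)=H\langle h_i,\Ts_i\rangle .
\]
Summing the concentrability bound over actions gives
$\mathsf d^\star(s)\le\Cc\mu^{\pi_i}(s)$. Thus both $\mathsf d^\star(s)\pi^\star(a|s)$
and $\mathsf d^\star(s)\pi_i(a|s)$ are at most $\Cc\mu^{\pi_i}(s,a)$. By
Cauchy--Schwarz, $|\langle h_i,y\rangle|\le2\sqrt{\Cc}\|y\|_{\Sigma_i}$ for every $y$.

Our choice of $b$ gives $H^2\bar\beta^2=\kappa\rho^2$, so
$\E_i\|\bar U_i\|_{\Sigma_i}^2\le34\kappa\rho^2$. The vector $h_i$ is determined by the
earlier rounds, and $\E_i\bar Z_i=0$. Hence
\[
\big|\E_i\langle h_i,\bar\Theta_i-\Ts_i\rangle\big|
\le2\rho\sqrt{34\Cc\kappa}\le12\rho\sqrt{\Cc\kappa}.
\]

\textbf{The quadratic term.} Since $\Sigma_i\succeq\kappa I$ and $N\kappa\ge H^2$,
Lemma~\ref{lem:main} gives $\E_i\|\bar U_i\|_2^2\le34\rho^2$ and
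$\E_i[\bar Z_i\bar Z_i^\top]\preceq(4v/n)I$. We can bound $\max_af_{\bar Z_i}(s,a)^2$
either by the sum over actions or by $\|\bar Z_i\|_2^2$. Using also the last bound of
Lemma~\ref{lem:main},
\[
\E_i\max_af_{\bar Z_i}(s,a)^2\le\frac{4v}n\min\Big\{|\A|,d,\frac1\kappa\Big\}
\le4\rho^2 .
\]
Therefore $\E_i\max_af_{\bar\Theta_i}(s,a)^2\le3(1+34+4)\rho^2=117\rho^2$.

Take expectations in \eqref{eq:drift} and sum over $i$:
\[
\frac1K\sum_{i=1}^K\E\big[\cV^{\pi^\star}(\mu_0)-\cV^{\pi_i}(\mu_0)\big]
\le H\Big(\frac{\log|\A|}{\alpha K}+\frac{117}2\alpha\rho^2
+12\rho\sqrt{\Cc\kappa}\Big).
\]
Substituting $\alpha$ and using $8+117/16\le16$ completes the proof.
\end{proof}

\end{document}
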